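\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\rev}{\mathtt{REV}}
\newcommand{\osr}{\texttt{OSR}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{Limits of Static and Inventory-Based Pricing\\ for Online Selection with Reusable Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Nekouyan Jazi, Tan and Boutaba proved that one random static price is optimal for adversarial online selection, and asked what happens when units are rented instead of sold. We answer this question for buyers whose value per unit time varies by a factor $\theta$ and whose rental duration varies by a factor $D$. With large supply, the best online algorithms are known to be $\Theta(\log\theta+\log D)$-competitive. We show that every randomized static price list has competitive ratio at least $\frac14\ln\theta\ln D$, whatever the supply. This is tight up to a constant factor as $\theta,D\to\infty$.

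Raising prices as inventory falls recovers little of this loss. For a seller with $C$ units and $k$ random price lists that increase with the number of rented units, we determine the optimal ratio up to an absolute constant for all $\theta$, $D$, $C$ and $k$. With $\kappa=\min\{k,C,1+\ln D\}$, it equals $(1+o(1))\ln\theta\ln D/\ln\kappa$ when $\kappa$ and $\ln\theta/\ln\kappa$ tend to infinity. Such pricing therefore improves on static pricing by a factor of order at most $\log\log D$, and this factor is attained. The same characterization holds for revenue, and for welfare in online assignment with several reusable items.
\end{abstract}

\section{Introduction}

A seller who sells $C$ units to adversarial buyers loses nothing by committing to one random price. If valuations lie in $[L,U]$ and $\theta=U/L$, Sun et al.~\cite{static} show that such a price is $(1+\ln\theta)$-competitive, and that no online algorithm does better. With large supply, the same ratio is attained by a deterministic price that increases with the number of units sold~\cite{zhou}. Among its future directions, \cite{static} lists the extension to reusable resources.

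In that setting a buyer holds a unit for a duration in $[1,D]$, and $[L,U]$ bounds her value per unit time. The best online ratio with large supply is $(1+o(1))\ln(\theta D)$~\cite{ekbatani,chen}. The algorithms that attain it are forward-looking: their prices depend on when each rented unit will come back. A fixed price list is much simpler, and so is a list that depends only on the number of units currently rented, which we call \emph{inventory-based} pricing. This leads to the following question.
\begin{center}
\textit{When units are reusable, how much is lost by static pricing,\\ and how much of the loss can inventory-based pricing recover?}
\end{center}

\begin{table}[t]
\caption{Competitive ratios with reusable units. Monotone prices are non-decreasing in the number of rented units. The static upper bound is for $\theta,D\to\infty$. In the third row, $\kappa=\min\{k,C,1+\ln D\}$, and $\kappa$ and $\ln\theta/\ln\kappa$ tend to infinity. The last row is for large supply and $\theta D\to\infty$.}
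\label{tab:results}
\centering\small
\vspace{0.2cm}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
Class & Lower bound & Upper bound\\ \hline\hline
Deterministic, monotone & $\min\{\theta,\sqrt D\}$ (Lem.~\ref{lem:det}) & --\\ \hline
Randomized static & $\frac14\ln\theta\ln D$ (Thm.~\ref{thm:lb}) & $\frac{1+o(1)}{2\ln2}\ln\theta\ln D$ (Thm.~\ref{thm:static})\\ \hline
Randomized, $k$ monotone lists & $(1-o(1))\frac{\ln\theta\ln D}{\ln\kappa}$ (Thm.~\ref{thm:main}) & $(1+o(1))\frac{\ln\theta\ln D}{\ln\kappa}$ (Thm.~\ref{thm:main})\\ \hline\hline
All online algorithms & $\ln(\theta D)$ \cite{ekbatani} & $(1+o(1))\ln(\theta D)$ \cite{ekbatani,chen}\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}

\noindent\textbf{Tight competitive ratios.}
For inventory-based pricing with at most $k$ lists and prices that are non-decreasing in the number of rented units, the optimal competitive ratio is
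\[
\Theta\left((1+\ln D)\Big(1+\frac{\ln\theta}{\ln(1+\kappa)}\Big)\right),\qquad \kappa=\min\{k,C,1+\ln D\}.
\]
Static pricing is the case $k=1$. We also find the leading constant when $\kappa\to\infty$ and $\ln\theta/\ln\kappa$ tends to infinity or to a non-integer. Table~\ref{tab:results} collects the main bounds.

\smallskip
\noindent\textbf{Insights.}
The optimality of static pricing does not extend to reusable units. The two logarithms that add for forward-looking prices multiply for static prices. At $\theta=D$ and with large supply, the optimal ratios of static, monotone inventory-based and unrestricted algorithms have orders
\[
\log^2D,\qquad \frac{\log^2D}{\log\log D},\qquad \log D.
\]
The middle order remains a lower bound when prices are arbitrary functions of the inventory and the clock, drawn at random in advance. Thus return times are far more useful to the seller than the inventory level.

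\smallskip
\noindent\textbf{Techniques.}
A buyer can be displaced by a short rental of small total value, or by a long rental of small value per unit time. Our lower bounds merge these two threats into one ordering of the buyer types, and force a price list to sell to the first type that can afford it. Each list is then useful on only a small part of a two-dimensional family of instances. The matching algorithm combines a static rate with a minimum charge that rises steeply as inventory falls. We analyze it by ranking the active rentals by age.

\subsection{Related Work}

\noindent\textbf{Static pricing.}
We use the price distribution of~\cite{static}, whose single-unit case is due to~\cite{jiang}, and we build on the increasing batches in the lower bounds of~\cite{zhou,static}. For rentals with $\theta=1$, a static threshold is $O(\log D)$-competitive~\cite{goyal}; see also~\cite{lipton}. In a richer reservation model, Zhang et al.~\cite{zhang} obtain $O(\log\theta\log D)$ for welfare and revenue by pricing for a random class of rates and durations, in the classify-and-randomly-select style of~\cite{awerbuch}. So the order of our static upper bound is not new, and we use the same device to select a rate class. To our knowledge, the best earlier lower bound for randomized static or inventory-based pricing was the $\Omega(\log(\theta D))$ bound that holds for all algorithms.

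\smallskip
\noindent\textbf{Dynamic pricing with adversarial arrivals.}
With large supply, the ratio $O(\log(\theta D))$ was obtained in~\cite{departures} and sharpened in~\cite{ekbatani,chen}. Ekbatani et al.~\cite{ekbatani} argue, through an example and experiments, that balancing the current utilization is not enough. Our lower bounds prove this for all inventory-based prices. Nekouyan et al.~\cite{rental} treat the cases $D=1$ and $\theta=1$ for every supply by rounding fractional solutions, and they suggest that static thresholds may be ill-suited to reusable resources.

\smallskip
\noindent\textbf{Stochastic arrivals.}
In stochastic loss systems with regular valuations, static prices earn a constant fraction of the optimal dynamic revenue~\cite{besbes,elmachtoub}. A second inventory-dependent price can improve the rate of convergence to the fluid bound~\cite{balseiro}. In our model, any constant number of lists improves the ratio by only a constant factor.

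\section{Online Selection with Reusable Units}

In online selection with reusable units (\osr), a seller owns $C$ identical units. Buyer $n$ arrives at time $a_n\ge0$ and wants one unit during $[a_n,a_n+d_n)$. She has a private \emph{rate} $v_n$ and a \emph{value} $V_n=v_nd_n$, and her \emph{type} is $(v_n,d_n)$. Arrival times are non-decreasing in $n$. As in~\cite{ekbatani,chen}, they may coincide, and buyers are then served in order.

\begin{ass}\label{ass:bounded}
Every buyer has $v_n\in[L,U]$ and $d_n\in[1,D]$, where $L>0$. We write $\theta=U/L$.
\end{ass}

A \emph{price list} is a function $P:[1,D]\to[0,\infty]$. Buyer $n$ can \emph{afford} $P$ if $V_n\ge P(d_n)$. She rents, and pays $P(d_n)$, exactly when a unit is free and she can afford the posted list. The \emph{occupancy} is the number of active rentals.

An \emph{inventory-based} algorithm draws lists $P_0,\dots,P_{C-1}$ in advance from an arbitrary joint distribution, and posts $P_z$ at occupancy $z$. It \emph{uses $k$ lists} if every realization has at most $k$ distinct lists, and it is \emph{static} if $k=1$. It is \emph{monotone} if $P_0\le\dots\le P_{C-1}$ pointwise, as are the dynamic prices of~\cite{zhou,static}. More generally, a \emph{clock-dependent} algorithm draws lists $P_{t,z}$, measurable in $t$, and posts $P_{t,z}$ at time $t$ and occupancy $z$.

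Let $\alg$ be the welfare, that is, the total value of the buyers who rent, and let $\rev\le\alg$ be their total payment. Let $\opt$ be the largest total value of a set of buyers whose intervals cover no time more than $C$ times. The competitive ratio is the supremum of $\opt/\ex[\alg]$ over instances, which are chosen without seeing the random draw.

A \emph{chain} is a set of buyers with pairwise disjoint intervals. Assigning units in order of arrival splits any feasible set into $C$ chains. A \emph{batch} consists of $C$ simultaneous buyers of one type. For $M>1$, define
\begin{equation}\label{eq:gamma}
\Gamma(M)=\big(1+\lfloor\log_M\theta\rfloor\big)(1+\ln D).
\end{equation}

\subsection{Deterministic Pricing for Reusable Units}

A realization of a monotone algorithm gives each type $s$ a \emph{limit} $g(s)\in\{0,\dots,C\}$: the type rents exactly when the occupancy is below $g(s)$. After a batch of type $s$, the occupancy is at least $g(s)$. Two types already show the basic conflict.

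\begin{lem}\label{lem:det}
Every deterministic monotone inventory-based algorithm has competitive ratio at least $\rho=\min\{\theta,\sqrt D\}$.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:det}.}
Let $s=(L,D)$ and $s'=(\rho L,1)$. If $g(s)\ge g(s')$, send a batch of $s$ at time $0$, followed by batches of $s'$ at times $0,1,\dots,\lceil D\rceil-1$. No buyer of type $s'$ rents, so $\alg\le CLD$, while $\opt\ge\rho CLD$. Otherwise, send a batch of $s'$ and then a batch of $s$, both at time $0$. Now $\alg\le\rho CL$ and $\opt\ge CLD\ge\rho^2CL$. \done

\subsection{Static Pricing for Reusable Units}\label{sec:static}

For $0<a\le b$, put $\beta=1+\ln(b/a)$ and $\psi_{a,b}(x)=a\max\{1,e^{\beta x-1}\}$ for $x\in[0,1]$. This is the inverse distribution function used in~\cite{static}. Direct integration gives
\begin{equation}\label{eq:psi}
\int_0^1\psi_{a,b}(x)\,\ind\{\psi_{a,b}(x)\le y\}\dd x=\frac y\beta,\qquad y\in[a,b].
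\end{equation}

Fix $A>1$. The static algorithm draws a rate $r=\psi_{L/(1+A),U}(x)$ with $x$ uniform on $[0,1]$. Independently, it draws $\tau\in[1/A,AD]$ with $\ln\tau$ uniform. It then posts the two-part tariff $P(d)=r\tau+rd$.

\begin{thm}\label{thm:static}
For every $C$ and every instance, this static algorithm satisfies
\[
\opt\le\frac{\big(1+\ln((1+A)\theta)\big)\ln(A^2D)}{2\ln\frac{2A}{1+A}}\;\ex[\rev].
\]
\end{thm}

With $A=2$ the factor is $O((1+\ln\theta)(1+\ln D))$. With $A=\ln\min\{\theta,D\}$ it is $\frac{1+o(1)}{2\ln2}\ln\theta\ln D$ as $\theta,D\to\infty$.

\paragraph{Proof of Theorem~\ref{thm:static}.}
Fix an optimal solution. Given $r$ and $\tau$, let $O$ be the set of its buyers who can afford $P$, and give buyer $n$ the weight $w_n=r\min\{d_n,\tau\}$. Suppose all buyers of a chain arrive during a rental $j$. All but the last have their intervals inside that of $j$, so
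\begin{equation}\label{eq:chain}
\text{the weight of the chain is at most } rd_j+r\tau=P(d_j).
\end{equation}

We claim that $\sum_{n\in O}w_n\le\rev$. A member of $O$ who rents pays at least her weight. Every other member $n$ finds $C$ active rentals. In order of arrival, assign each such $n$ to an active rental that is not in $O$ and has no previously assigned buyer whose interval contains $a_n$. This is possible, because each excluded rental accounts for a different member of $O\setminus\{n\}$ whose interval contains $a_n$, and there are at most $C-1$ such members. The buyers assigned to one rental form a chain, so \eqref{eq:chain} proves the claim.

A buyer of type $(v,d)$ can afford $P$ exactly when $r\le vd/(d+\tau)$. For $\tau\in[d/A,Ad]$ this threshold lies in $[L/(1+A),U]$. Put $\beta=1+\ln((1+A)\theta)$. By \eqref{eq:psi}, a buyer $n$ of this type in the optimal solution has
\[
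\ex\big[w_n\ind\{n\in O\}\big]\ge\frac{vd}{\beta\ln(A^2D)}\int_{d/A}^{Ad}\frac{\min\{d,\tau\}}{d+\tau}\frac{\dd\tau}{\tau}
=\frac{vd}{\beta\ln(A^2D)}\cdot2\ln\frac{2A}{1+A}.
\]
Summing over the optimal solution gives the theorem. \done

\subsection{Inventory-Based Pricing for Reusable Units}\label{sec:dynamic}

We next give a rule for which one random rate serves all buyers whose rates lie within a factor of nearly $\kappa=\min\{k,C,1+\ln D\}$ above it. Fix $\lambda\ge4$ with $\kappa>\lambda^3$, and set
\[
M=\frac\kappa{\lambda^3},\quad h=1+\lfloor\log_M\theta\rfloor,\quad K=\Big\lfloor\frac\kappa\lambda\Big\rfloor,\quad b=\Big\lfloor\frac{(1-1/\lambda)C}K\Big\rfloor,\quad B=C-Kb.
\]
Since $K\le C/\lambda$, we have $C/\lambda\le B\le2C/\lambda$. The algorithm is as follows.
\begin{enumerate}
\item Draw $r$ uniformly from $\{L,LM,\dots,LM^{h-1}\}$, and independently draw $x$ uniformly from $[0,1]$. Let $\psi=\psi_{r,rMD}$.
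\item Set $m_z=0$ for $z<B$. Split the other occupancy levels into $K$ consecutive bands of $b$ levels, and set $m_z=\psi((j+x)/K)$ in band $j=0,\dots,K-1$.
\item At occupancy $z$, post $P_z(d)=\max\{m_z,rd\}$.
\end{enumerate}
It is monotone and uses $K+1\le k$ lists.

\begin{thm}\label{thm:dynamic}
If $\lambda\ge4$ and $\kappa>\lambda^3$, then on every instance this algorithm satisfies
\[
\opt\le\frac{\lambda+13}{\lambda-2}\,\Gamma(\kappa/\lambda^3)\;\ex[\rev].
\]
\end{thm}

The proof rests on a charging lemma. Let $Q(V)$ be the number of levels $z$ with $m_z\le V$, and let $F(V)=\sum_{z<Q(V)}m_z$. Call buyer $n$ \emph{blocked} if she finds occupancy at least $Q(V_n)$. The active rentals have then paid at least $F(V_n)$. The difficulty is that the same rentals may block many buyers. The lemma shows that this matters little when the minimum charges rise steeply.

\begin{lem}\label{lem:charge}
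Suppose $0\le m_0\le\dots\le m_{C-1}$ satisfy
\begin{equation}\label{eq:steep}
\sum\nolimits_{z<q}m_z\le\sigma q\,m_{q-1},\qquad q=1,\dots,C.
\end{equation}
Consider any feasible sequence of rentals in which a rental of duration $d$ that starts at occupancy $z$ pays $\max\{m_z,rd\}$, and let $\rev$ be the total payment. Every chain $S$ of blocked buyers with rates at most $Mr$ satisfies $\sum_{n\in S}F(V_n)\le(1+2\sigma M)\rev$.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:charge}.}
At any moment, give the active rentals positions $0,1,\dots$ from oldest to newest. The position of a rental never increases. Hence the rental in position $z$ started at occupancy at least $z$, and it paid at least $m_z$. Each $n\in S$ charges $m_z$ to the rental in position $z$, for all $z<Q(V_n)$. These charges total $F(V_n)$. The first charge to each rental is covered by its payment, so it remains to bound the repeated charges by $2\sigma M\rev$.

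Suppose $n$ makes a repeated charge. Let $q_n-1$ be the highest position at which she does so, and let $n'$ be an earlier buyer who charged that rental. Every older rental active at $a_n$ was also active at $a_{n'}$, in a lower position than that rental, and so was charged by $n'$. The repeated charges of $n$ therefore go exactly to positions $0,\dots,q_n-1$, and $n'$ charged all these rentals. Since positions never increase,
\[
\mu_n:=m_{q_n-1}\le\min\{V_n,V_{n'}\}.
\]
By \eqref{eq:steep}, we may replace the repeated charges of $n$ by a charge of $\sigma\mu_n$ to each of these $q_n$ rentals without lowering their total.

Now fix a rental $j$ that is charged by $n_1,\dots,n_p$ in this order, with $p\ge2$. The intervals of $n_1,\dots,n_{p-1}$ are disjoint and lie inside that of $j$. Thus $\sum_{i<p}V_{n_i}\le Mrd_j$. We have $\mu_{n_i}\le V_{n_i}$ for $1<i<p$, and $\mu_{n_p}\le V_{n_i}$ for some $i<p$. The new charges to $j$ total at most $2\sigma Mrd_j$, and $j$ paid at least $rd_j$. \done

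\paragraph{Proof of Theorem~\ref{thm:dynamic}.}
Let $\beta=1+\ln(MD)$, so that $\beta\ge K$. We first verify \eqref{eq:steep} with $\sigma=4\lambda^2/\kappa$. This is trivial for $q\le B$. Otherwise let level $q-1$ be in band $j$, and put $y=m_{q-1}$. By \eqref{eq:psi} and the monotonicity of $\psi$,
\[
\sum_{z<q}m_z\le by+bK\int_0^{(j+x)/K}\psi(u)\dd u\le by+\frac{bKy}\beta\le2by.
\]
Also $b\le C/K\le\lambda q/K\le2\lambda^2q/\kappa$, which gives \eqref{eq:steep}.

Let $O_r$ be the set of buyers in a fixed optimal solution whose rates lie in $[r,Mr)$. Its blocked members form $C$ chains, and Lemma~\ref{lem:charge} applies to each. An unblocked member $n$ rents and pays at least $rd_n\ge V_n/M$, while $F(V_n)\le\sigma CV_n$ by \eqref{eq:steep}. Since $\sigma M=4/\lambda$, we obtain
\begin{equation}\label{eq:pointwise}
\frac1C\sum_{n\in O_r}F(V_n)\le(1+3\sigma M)\rev=\Big(1+\frac{12}\lambda\Big)\rev.
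\end{equation}
For $n\in O_r$ we have $V_n\in[r,rMD]$. So \eqref{eq:psi} gives $\ex_x[F(V_n)]=bKV_n/\beta\ge(1-2/\lambda)CV_n/\beta$. The $h$ sets $O_r$ partition the optimal solution, and hence
\[
\opt\le\frac{\lambda+12}{\lambda-2}\,h\beta\;\ex[\rev].
\]
Finally, $\ln M\le M\le(1+\ln D)/\lambda^3$ implies $h\beta\le(1+\lambda^{-3})\Gamma(M)$, and $(1+\lambda^{-3})(\lambda+12)\le\lambda+13$. \done

\subsection{Lower Bounds for Reusable Units}\label{sec:lb}

Our first lower bound does not need monotonicity, and it allows prices to depend on the clock.

\begin{thm}\label{thm:lb}
For any $C\ge1$, suppose that an inventory-based or clock-dependent algorithm for \emph{\osr} is $\alpha$-competitive.
\begin{enumerate}
\item[(a)] If it uses $k$ lists, then $\alpha\ge\frac{\lambda-1}{\lambda+2}\,\Gamma(k\lambda^3)$ for every $\lambda>1$.
\item[(b)] If it is static, then $\alpha\ge\frac14(1+\ln D)\ln\theta$.
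\item[(c)] With any number of lists, $\frac1\alpha\le\frac1{\Gamma(M)}+\frac1M$ for every $M>1$.
\end{enumerate}
\end{thm}

For $\theta=D\to\infty$, part (c) with $M=\ln^2D$ gives $\alpha\ge(\frac12-o(1))\ln^2D/\ln\ln D$. For monotone algorithms, a second construction gives the right constant and also covers values of $\theta$ that are very large relative to $D$. It is proved in Appendix~\ref{app:monotone}.

\begin{thm}\label{thm:monotone}
Let $\lambda\ge2$ and $M=\lceil\lambda^2(1+\ln D)\rceil$. For any $C\ge1$, every monotone inventory-based algorithm for \emph{\osr} has competitive ratio at least
\[
\frac{\lambda-1}{\lambda+1}\,(1+\ln\theta)\big(1+\lfloor\log_MD\rfloor\big).
\]
\end{thm}

We need two tools. The first controls who rents. Given an ordered set of types $s_1,\dots,s_p$, the \emph{leader} of a list is the first type that can afford it, if there is one. Define sequences of simultaneous buyers recursively. The sequence $\cala_0$ is empty, and $\cala_\ell$ consists of $C$ blocks, each a copy of $\cala_{\ell-1}$ followed by one buyer of type $s_\ell$.

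\begin{lem}\label{lem:sweep}
Suppose $\cala_\ell$ is presented to an inventory-based or clock-dependent algorithm, starting at any occupancy. Then the type of every buyer who rents is the leader of the list she faces. At the end, none of $s_1,\dots,s_\ell$ can rent.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:sweep}.}
No time passes during $\cala_\ell$, so the occupancy and the list change only at a sale. We use induction on $\ell$, which covers the sales inside the copies of $\cala_{\ell-1}$. Each buyer of type $s_\ell$ arrives when none of $s_1,\dots,s_{\ell-1}$ can rent. If she rents, then $s_\ell$ is the leader. If she does not, then none of $s_1,\dots,s_\ell$ can rent, and nothing changes afterwards. If all $C$ buyers of type $s_\ell$ rent, no unit is free at the end. \done

The second tool weights the instances. It is a form of the usual equal-revenue weighting, and it takes the place of Gronwall's inequality in~\cite{static}. Define $J(a,b)=\int_1^\infty\min\{a,b/t\}\dd t/t$. Bounding the minimum by its second term or by the geometric mean, or integrating directly, gives
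\begin{equation}\label{eq:J}
J(a,b)\le b,\qquad J(a,b)\le2\sqrt{ab},\qquad J(a,b)=a\Big(1+\ln\frac ba\Big)\ \text{ if } b\ge a.
\end{equation}

\begin{lem}\label{lem:grid}
For $R\ge1$ there are finite sets $G\subset[1,R]$ with weights $\nu\ge0$, whose total is at most $1+\ln R$ and arbitrarily close to it, such that
\[
\sum_{t\in G,\ t\ge t^*}\nu(t)\min\Big\{a,\frac{bt^*}t\Big\}\le J(a,b)\qquad\text{for all } a\in(0,\infty],\ b\ge0,\ t^*>0.
\]
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:grid}.}
Let $G$ consist of the points $t_j=R^{j/N}$ for $0\le j\le N$; if $R=1$, take $N=0$ and $t_0=1$. Put $t_{N+1}=\infty$ and $\nu(t_j)=1-t_j/t_{j+1}$. For $R>1$ the total weight is $1+N(1-R^{-1/N})$, which tends to $1+\ln R$ from below. Let $f(t)=\min\{a,bt^*/t\}\ind\{t\ge t^*\}$. Since $tf(t)$ is non-decreasing,
\[
\nu(t_j)f(t_j)=t_jf(t_j)\int_{t_j}^{t_{j+1}}\frac{\dd t}{t^2}\le\int_{t_j}^{t_{j+1}}f(t)\frac{\dd t}t.
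\]
Sum over $j$, and note that $\int_0^\infty f(t)\dd t/t=J(a,b)$. \done

\paragraph{Proof of Theorem~\ref{thm:lb}.}
Fix $M,\lambda>1$ and $T>D$. Let $h=1+\lfloor\log_M\theta\rfloor$, and take $(G,\nu)$ from Lemma~\ref{lem:grid} with $R=D$.

\smallskip
\noindent\textit{Hard instances.}
We use the types $(v_i,d)$ with $v_i=LM^i$, $0\le i<h$ and $d\in G$. The \emph{index} of such a type is $v_id\lambda^i$. Order the types as $s_1,\dots,s_p$ by non-decreasing index. For a target type $s=s_q=(v_i,d)$, define a random instance $I_s$ as follows. Draw $u$ uniformly from $[0,d)$, and present $\cala_q$ at each of the times $u,u+d,u+2d,\dots$ that is less than $T$. Each of these rounds contains $C$ buyers of the target type. Accepting them shows that $\opt(I_s)\ge Cv_i(T-D)$.

\smallskip
\noindent\textit{Welfare from one type.}
Fix a realization of the lists. Let $w_\ell$ be the fraction of pairs $(t,z)\in[0,T)\times\{0,\dots,C-1\}$ for which $P_{t,z}$ has leader $s_\ell$. Then $\sum_\ell w_\ell\le1$. If the algorithm uses $k$ lists, at most $k$ of the $w_\ell$ are positive.

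Let $y_\ell(s)$ be the welfare obtained from type $s_\ell$ on $I_s$, averaged over $u$ and divided by $Cv_i(T+D)$. Suppose $s_\ell$ has rate $v_{i-\Delta}$ and value $V$, and put $d^*=V\lambda^{-\Delta}/v_i$. We make three observations.
\begin{itemize}
\item Type $s_\ell$ appears in $I_s$ only if its index is at most that of $s$, that is, only if $d\ge d^*$.
\item In each round, at most one sale is made at each occupancy level, and by Lemma~\ref{lem:sweep} it goes to the leader. Averaged over $u$, type $s_\ell$ therefore rents at most $w_\ell CT/d$ times. Hence $y_\ell(s)\le w_\ell V/(v_id)=w_\ell\lambda^\Delta d^*/d$.
\item All rentals lie in $[0,T+D)$, so their total duration is at most $C(T+D)$. Hence $y_\ell(s)\le M^{-\Delta}$.
\end{itemize}
Lemma~\ref{lem:grid} now gives, for each $\ell$ and $i$,
\begin{equation}\label{eq:onetype}
\sum_{d\in G}\nu(d)\,y_\ell(v_i,d)\le J\big(M^{-\Delta},w_\ell\lambda^\Delta\big).
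\end{equation}

\noindent\textit{Summing over the instances.}
Let $X=\sum_\ell\sum_i\sum_d\nu(d)y_\ell(v_i,d)$. Competitiveness implies $\ex[\sum_\ell y_\ell(s)]\ge\frac{T-D}{\alpha(T+D)}$ for every target $s$. Suppose that $X\le X^*$ in every realization, where $X^*$ does not depend on $T$ or $G$. Letting $T\to\infty$ and refining $G$ then yields
\begin{equation}\label{eq:master}
\Gamma(M)/\alpha\le X^*.
\end{equation}
For a fixed $\ell$, different values of $i$ give different values of $\Delta$. By \eqref{eq:J} and \eqref{eq:onetype}, the terms of $X$ with $\Delta\le0$ total at most $\sum_\ell w_\ell\sum_{\Delta\le0}\lambda^\Delta\le\lambda/(\lambda-1)$. The three parts differ in how we bound the terms with $\Delta\ge1$.

For (a), take $M=k\lambda^3$. Since $\sum_\ell\sqrt{w_\ell}\le\sqrt k$, these terms total at most
\[
\sum_\ell\sum_{\Delta\ge1}2\sqrt{w_\ell}\,(\lambda/M)^{\Delta/2}\le2\sqrt k\sum_{\Delta\ge1}(k\lambda^2)^{-\Delta/2}\le\frac2{\lambda-1}.
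\]
So \eqref{eq:master} holds with $X^*=(\lambda+2)/(\lambda-1)$.

For (b), take $\lambda=M$. At most one $w_\ell$ is positive, so these terms total at most $\sum_{\Delta\ge1}J(M^{-\Delta},M^\Delta)=\sum_{\Delta\ge1}M^{-\Delta}(1+2\Delta\ln M)$. We may therefore take
\[
X^*=\frac{M+1}{M-1}+\frac{2M\ln M}{(M-1)^2}.
\]
Now $\Gamma(M)\ge(1+\ln D)\ln\theta/\ln M$, and $X^*\ln M\to4$ as $M\to1$.

For (c), note that all types with $\Delta\ge1$ have rates at most $v_i/M$. Together they contribute at most $1/M$ to $\sum_\ell y_\ell(s)$ for each target $s$. So \eqref{eq:master} holds with $X^*=\lambda/(\lambda-1)+\Gamma(M)/M$. Let $\lambda\to\infty$. \done

\subsection{Optimal Ratios for Welfare and Revenue Maximization}

The upper and lower bounds combine into the following characterization.

\begin{thm}\label{thm:main}
Let $\alpha_k$ be the infimum of the competitive ratios of randomized monotone inventory-based algorithms for \emph{\osr} that use $k$ lists, and let $\kappa=\min\{k,C,1+\ln D\}$.
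\begin{enumerate}
\item[(i)] For all $\theta,D,C,k\ge1$, we have $\alpha_k=\Theta\big((1+\ln D)(1+\ln\theta/\ln(1+\kappa))\big)$, with absolute constants.
\item[(ii)] If $\kappa\to\infty$ and $\ln\theta/\ln\kappa\to\infty$, then $\alpha_k=(1+o(1))\ln\theta\ln D/\ln\kappa$.
\item[(iii)] If $\kappa\to\infty$ and $\ln\theta/\ln\kappa\to c$, where $c\in(0,\infty)$ is not an integer, then $\alpha_k=(\lceil c\rceil+o(1))\ln D$.
\end{enumerate}
The same statements hold for the revenue ratio $\sup\opt/\ex[\rev]$.
\end{thm}

Part (iii) shows where inventory-based pricing starts to fail. Let $k$ and $C$ be large, and let $\theta=(\ln D)^c$. The best unrestricted ratio is $(1+o(1))\ln D$ for every fixed $c$. Monotone inventory-based pricing matches it for $c<1$, and loses the factor $\lceil c\rceil$ for every non-integer $c>1$.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Our upper bounds hold for revenue and our lower bounds hold for welfare. Since $\rev\le\alg$, one argument covers both objectives. An inventory-based algorithm has at most $C$ lists. So if $\kappa=\min\{k,C\}$, Theorem~\ref{thm:lb}(a) gives
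\begin{equation}\label{eq:lower1}
\alpha_k\ge\frac{\lambda-1}{\lambda+2}\,\Gamma(\kappa\lambda^3).
\end{equation}
Otherwise $\kappa=1+\ln D$, and Theorem~\ref{thm:monotone} gives
\begin{equation}\label{eq:lower2}
\alpha_k\ge\frac{\lambda-1}{\lambda+1}(1+\ln\theta)\Big(1+\Big\lfloor\frac{\ln D}{\ln\lceil\lambda^2\kappa\rceil}\Big\rfloor\Big).
\end{equation}
In both cases $\alpha_k\ge1+\ln D$, by Theorem~\ref{thm:lb}(c) with $M\to\infty$.

The lower bound in (i) follows from these three inequalities with $\lambda=2$, using $1+\lfloor x\rfloor\ge(1+x)/2$ for $x\ge0$. For the upper bound, use Theorem~\ref{thm:static} with $A=2$ if $\kappa<4^6$. Otherwise use Theorem~\ref{thm:dynamic} with $\lambda=4$, where $\kappa/\lambda^3\ge\sqrt\kappa$.

For (ii) and (iii), take $\lambda=\ln\kappa$. Then $\lambda,D\to\infty$ and $\ln\lambda=o(\ln\kappa)$. Both $\Gamma(\kappa/\lambda^3)$ and $\Gamma(\kappa\lambda^3)$ are asymptotic to the claimed expression. So Theorem~\ref{thm:dynamic} gives the upper bounds, and \eqref{eq:lower1} gives the lower bounds when $\kappa=\min\{k,C\}$. When $\kappa=1+\ln D$, the lower bound in (ii) follows from \eqref{eq:lower2}. The one in (iii) follows from Theorem~\ref{thm:lb}(c) with $M=\lambda\kappa$, because eventually $\Gamma(M)=\lceil c\rceil\kappa=o(M)$. \done

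\section{Online Assignment with Reusable Units}

Now suppose that there are several items, and that item $\ell$ has $C_\ell$ units. For each item that interests her, a buyer has a rate and a duration satisfying Assumption~\ref{ass:bounded}, and both may depend on the item. Among those items with a free unit, she rents one that maximizes value minus price, provided this utility is non-negative. This is the model of~\cite{ekbatani} under posted prices, and it is a reusable version of the assignment problem of~\cite{static}. In an inventory-based algorithm, the list for each item depends on the occupancy of that item.

\begin{thm}\label{thm:assign}
Let $C=\min_\ell C_\ell$. Statements (i)--(iii) of Theorem~\ref{thm:main} hold for the optimal welfare ratio of randomized monotone inventory-based algorithms that use $k$ lists per item.
\end{thm}

A buyer may now choose an item other than the one she gets in the optimal solution. A discount on all prices lets her utility compensate for this, in the usual split of welfare into utility and revenue that is also used in~\cite{static}. The proof is in Appendix~\ref{app:assign}.

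\section{Conclusions and Future Directions}

Static pricing is optimal when units are sold, but its ratio has order $\log\theta\log D$ when units are rented and both rates and durations vary. Monotone inventory-based pricing saves at most a factor of order $\log\log D$, and a static rate with a rising minimum charge achieves this saving when $\theta$ and $C$ are large enough.

Two questions remain. (i) The leading constant for static pricing lies between $1/4$ and $1/(2\ln2)$, and we have not determined it. (ii) For non-monotone prices with an unlimited number of lists we have only Theorem~\ref{thm:lb}. It gives the order in Theorem~\ref{thm:main}(i) when $\ln\theta$ is at most polynomial in $\ln D$, but we do not know the optimal order for larger $\theta$.

\appendix

\section{Proofs for Online Selection with Reusable Units}

\subsection{Proof of Theorem~\ref{thm:monotone}}\label{app:monotone}

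Let $h=1+\lfloor\log_MD\rfloor$ and $T=M^{h-1}$. Since $M\ge4$, we have $h\le1+\ln D$, and so $M\ge\lambda^2h$. Take $(G,\nu)$ from Lemma~\ref{lem:grid} with $R=\theta$. We use the types $(v,M^j)$ with $v/L\in G$ and $0\le j<h$, and call $j$ the \emph{scale}. The index of such a type is $v(M/\lambda)^j$. Fix an order of the types by non-decreasing index, and define leaders with respect to it.

For a target $s=(v,M^j)$, call a type \emph{admissible} if its index is at most that of $s$. The instance $I_s$ has a round at each multiple $t$ of $M^j$ in $[0,T)$. Each round has two stages.

\textit{Stage I.} Go through the scales $j'=h-1,\dots,j+1$ in decreasing order. If $M^{j'}$ divides $t$, send a batch of each admissible type of scale $j'$, in increasing order of rate.

\textit{Stage II.} Send a batch of each admissible type of scale at most $j$, in the fixed order.

Accepting the target batches gives $\opt(I_s)\ge CvT$. Fix a realization of the lists, with limits $g$. We will show that
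\begin{equation}\label{eq:goal}
\sum_{s=(v,M^j)}\nu(v/L)\,\frac{\alg(I_s)}{CvT}\le\frac{\lambda+1}{\lambda-1}.
\end{equation}
The theorem follows by taking expectations and refining $G$, because the total weight tends to $h(1+\ln\theta)$.

\paragraph{Sales in Stage I.}
Suppose a buyer of scale $j'>j$ rents at occupancy $z$. All lower rates of this scale have just had their batches, so their limits are at most $z$. Her rate is therefore the least grid rate $v_{z,j'}$ that can afford $P_z$ at scale $j'$. This type is admissible only if $v\ge v^*:=v_{z,j'}(M/\lambda)^{j'-j}$.

For given $z$ and $j'$, such a sale occurs at most $T/M^{j'}$ times. These sales yield at most $Tv_{z,j'}=T(\lambda/M)^{j'-j}v^*$. We sum over the target rate $v$ using Lemma~\ref{lem:grid} with $a=\infty$. Each triple $(z,j,j')$ then contributes at most $(\lambda/M)^{j'-j}/C$ to \eqref{eq:goal}. In total, Stage I contributes at most
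\[
h\sum_{\Delta\ge1}(\lambda/M)^\Delta=\frac{h\lambda}{M-\lambda}\le\frac1{\lambda-1}.
\]

\paragraph{Sales in Stage II.}
We first claim that throughout Stage II of the round at time $t$, the occupancy is at least $g(s')$ for every admissible type $s'$ of scale $j'>j$.

A rental of scale below $j$ ends before the next round. A rental of scale $i\ge j$ runs between consecutive multiples of $M^i$. Let $t'$ be the largest multiple of $M^{j'}$ with $t'\le t$. When the round at $t'$ begins, all earlier rentals of scale at most $j'$ have ended. Stage I sends longer scales first. So just after the batch of $s'$ in that round, all active rentals have scale at least $j'$, and there are at least $g(s')$ of them. They end at multiples of $M^{j'}$ greater than $t'$, and hence after $t$. This proves the claim.

Now suppose a buyer rents at occupancy $z$ in Stage II. Every type that precedes hers in the order is admissible. Its limit is at most $z$, by the claim if its scale exceeds $j$, and otherwise because its batch came earlier in this stage. So her type is the leader of $P_z$, which we write as $(v_z,M^{j_z})$. Such a sale requires $j\ge j_z$ and $v\ge v^*:=v_z(M/\lambda)^{j_z-j}$.

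For a given $z$, this happens at most once in each of the $T/M^j$ rounds. These sales yield at most $Tv_zM^{j_z-j}=T\lambda^{j_z-j}v^*$. By Lemma~\ref{lem:grid}, each pair $(z,j)$ contributes at most $\lambda^{j_z-j}/C$ to \eqref{eq:goal}. Summing over $z$ and $j\ge j_z$, Stage II contributes at most $\lambda/(\lambda-1)$. Adding the two stages proves \eqref{eq:goal}. \done

\section{Proofs for Online Assignment with Reusable Units}

\subsection{Proof of Theorem~\ref{thm:assign}}\label{app:assign}

The lower bounds follow from instances in which all buyers are interested only in one item of capacity $C$. For the upper bounds, we prove welfare versions of Theorems~\ref{thm:static} and~\ref{thm:dynamic}. Let $u_n\ge0$ be the utility of buyer $n$, so that $\alg=\rev+\sum_nu_n$. Fix an optimal assignment. For a buyer in it, $v_n$, $d_n$ and $V_n$ refer to her assigned item.

\paragraph{Static prices.}
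Draw $P$ as in Section~\ref{sec:static}, and post $P/2$ for every item. Let $O$ be the set of buyers in the optimal assignment with $V_n\ge P(d_n)$, and define $w_n$ as before. Suppose $n\in O$ is assigned item $\ell$. If $\ell$ has a free unit when she arrives, then $u_n\ge P(d_n)/2\ge w_n/2$. Otherwise she charges $w_n/C_\ell$ to each active rental of $\ell$.

The buyers assigned to $\ell$ form $C_\ell$ chains. By \eqref{eq:chain}, a rental $j$ is charged at most $P(d_j)$, which is twice its payment. Thus $\sum_{n\in O}w_n\le2\alg$, and the welfare ratio is at most twice the factor in Theorem~\ref{thm:static}.

\paragraph{Inventory-based prices.}
Let $\lambda\ge4$ and $\kappa\ge4\lambda^3$. Apply the construction of Section~\ref{sec:dynamic} to each item, with common $\kappa$, $r$ and $x$, and with $C_\ell$ in place of $C$ in the definitions of $b$ and $B$. Let $F_\ell$ be the resulting function $F$. Multiply all prices by $1-1/\lambda$.

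Consider the buyers assigned to $\ell$ whose rates lie in $[r,Mr)$. If such a buyer is not blocked at $\ell$, then $\ell$ is available at an undiscounted price of at most $V_n$. Hence $u_n\ge V_n/\lambda$, and
\[
F_\ell(V_n)/C_\ell\le\sigma V_n\le\sigma\lambda u_n\le u_n.
\]
The blocked buyers form $C_\ell$ chains, and Lemma~\ref{lem:charge} applies to each with the undiscounted payments for $\ell$. Summing over these buyers and over all items gives
\[
\sum_\ell\sum_n\frac{F_\ell(V_n)}{C_\ell}\le\sum_nu_n+\frac{1+8/\lambda}{1-1/\lambda}\,\rev\le\Big(1+\frac{12}\lambda\Big)\alg,
\]
where the last step uses $\lambda\ge4$. This is \eqref{eq:pointwise} with welfare in place of revenue, and the rest of the proof of Theorem~\ref{thm:dynamic} applies unchanged.

The proof of Theorem~\ref{thm:main} uses Theorem~\ref{thm:static} only up to a constant factor. It uses Theorem~\ref{thm:dynamic} only with $\lambda=4$ and $\kappa\ge4^6$, or with $\lambda=\ln\kappa\to\infty$. The condition $\kappa\ge4\lambda^3$ holds in the first case, and eventually in the second. So all three upper bounds carry over. \done

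\end{document}
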